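# Sharp Error Bounds and Convergence for Column Generation in Infeasible Predictor-Corrector Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraint matrix $A\in\mathbb R^{m\times n}$ of a linear program has $n\gg m$, a primal-dual interior-point method spends most of its time assembling the normal matrix. Column generation assembles it from a working set of columns. Near a nondegenerate solution, Nicholls bounded the resulting error to second order for the affine-scaling direction and to first order for Mehrotra's corrector. We bound the affine-scaling error at every positive point and, for $A$ in general position, determine when the second-order estimate holds. Near a nondegenerate solution, and near certain degenerate ones, we show that the corrector error is of second order and cancels the leading predictor error. The combined direction is accurate to third order, and these orders are attained.

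We also prove local convergence of Nicholls's two infeasible algorithms. With different step rules, the affine-scaling algorithm converges from infeasible starting points using as few as $m$ columns, with no penalty parameter and no bounds on the primal variables. This requires a linear independence condition that holds for almost every cost vector. If the solution is also nondegenerate, a combined algorithm converges globally and Q-cubically.

# Chapter 1. Introduction

An iteration of a primal-dual interior-point method (IPM) on a dense linear program (LP) takes $\Theta(m^2n)$ operations to form the normal matrix $AD^2A^T$. Restricting this matrix to a working set $Q$ of $k$ columns lowers the cost to $\Theta(m^2k)$. The search direction then changes, and one must know by how much.

Nicholls [11] studied this question for two algorithms that accept primal and dual infeasibility. They are *redPDAS*, a reduced affine-scaling method, and *redMPC*, a reduced form of Mehrotra's predictor-corrector method [10]. Let $z^*$ be a nondegenerate solution, let $\delta=\|z-z^*\|$, and mark reduced directions by a tilde. Theorems 3.1 and 4.1 of [11] state that the affine-scaling and centering-corrector directions satisfy

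$$\|\Delta\tilde z^a_Q-\Delta z^a_Q\|\le\kappa\,\delta\,\|\Delta z^a\|, \tag{1.1}$$

$$\|\Delta\tilde z^{cc}_Q-\Delta z^{cc}_Q\|\le\tilde\kappa\max\{\delta,\mu\}, \tag{1.2}$$

where $\mu=O(\delta)$ is the duality measure. Both assume that $A$ is in general position, and (1.2) also assumes a bound on the centering parameter. Convergence of the two algorithms was left open.

Estimate (1.1) follows a strategy of Tits, Absil and Woessner [15], who proved global and quadratic convergence of a dual-feasible reduced method. Winternitz et al. [18] and Laiu and Tits [7] obtained the same conclusions for predictor-corrector variants. These methods need a strictly dual-feasible start, and they impose a lower bound on the primal variables. He and Tits [5] and Laiu and Tits [8] admit infeasible starts through an exact penalty reformulation.

Other approaches lead to complexity bounds, which we do not pursue. Park and O'Leary [12] control the error by adapting the size of the working set. Chowdhury et al. [2] use random sketches and an iterative solver, and Lee and Sidford [9] reweight the constraints. For the unreduced method, Tapia et al. [14] related Mehrotra's corrector to cubically convergent Newton methods. We know of no earlier third-order error bound for a reduced direction.

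Our results concern LPs that have an optimal solution. Let $B$ be the support of $x^*$.

1. The affine-scaling error obeys an explicit bound at every positive point, and the constant in its primal part is best possible. Suppose that $A$ is in general position, and that $Q$ holds the $k<n$ largest ratios $x_j/s_j$, with $k$ at least $m$ and at least the number of active constraints. Then (1.1) holds near $z^*$ if and only if $\operatorname{rank}A_B=m$ (Theorem 3.1).
2. At a strictly complementary solution with $\operatorname{rank}A_B=m$, the right side of (1.2) improves to $O(\delta^2)$. The error of the direction actually used by *redMPC* is $O(\delta^3)$. A centrality condition is needed only if $|B|>m$. Both exponents are optimal (Theorem 4.1).
3. Under the linear independence condition (A3) below, a variant of *redPDAS* converges from infeasible starts with as few as $m$ columns. It uses no penalty and no floor or cap on $x$ (Theorem 3.2).
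4. For $A$ in general position, *redPDAS* converges locally near any strictly complementary solution with $|B|\le3m$, and *redMPC* does so near a nondegenerate solution. With step fractions tending suitably to one, their Q-orders are two and three (Theorem 4.2). Under (A3) and nondegeneracy, a combined algorithm is globally and cubically convergent (Theorem 4.3).

Chapter 2 defines the directions and collects three tools. Chapter 3 treats affine scaling, and Chapter 4 treats the predictor-corrector method. Chapter 5 lists what remains open.

# Chapter 2. Background

## 2.1 The Primal-Dual Pair and Its Search Directions

We consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Throughout, $\operatorname{rank}A=m<n$, $b\ne0$, and an optimal solution $z^*=(x^*,y^*,s^*)$ exists. The columns of $A$ are $a_j$, the vector of ones is $e$, and $\bar Q$ is the complement of $Q$. A subvector $v_Q$ is padded with zeros when an $n$-vector is required. Unmarked norms are Euclidean. The letter $C$ denotes a positive constant that may change from line to line.

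A point $z=(x,y,s)$ is *positive* if $x,s>0$. At such a point put

$$d_j=x_j/s_j,\qquad D^2=\operatorname{diag}(d),\qquad r_d=A^Ty+s-c,\qquad \mu=x^Ts/n.$$

A *working set* is a set $Q$ with $\operatorname{rank}A_Q=m$. Let $W$ be $D^2$ with the entries outside $Q$ replaced by zero, and let

$$M_Q=AWA^T,\qquad \Pi_Q=WA^TM_Q^{-1}A .$$

For a vector $\tilde\xi$ supported on $Q$, consider the system

$$A(x+\Delta\tilde x)=b,\qquad \Delta\tilde s=-r_d-A^T\Delta\tilde y,\qquad x+\Delta\tilde x=\tilde\xi-W\Delta\tilde s. \tag{2.1}$$

Its normal equations are $M_Q\Delta\tilde y=b-AWr_d-A\tilde\xi$. The choice $\tilde\xi=0$ gives the affine-scaling direction $\Delta\tilde z^a$. The predictor-corrector direction $\Delta\tilde z$ is given by

$$\tilde\xi_j=\frac{\sigma_Q\mu-\Delta\tilde x_j^a\Delta\tilde s_j^a}{s_j}\quad(j\in Q),\qquad
\sigma_Q=\Big[\frac1{n\mu}\sum_{j\in Q}(x_j+\alpha_a^p\Delta\tilde x^a_j)(s_j+\alpha_a^d\Delta\tilde s^a_j)\Big]^3 .$$

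Here $\alpha_a^p,\alpha_a^d$ are the largest steps in $[0,1]$ that preserve nonnegativity on $Q$. The centering-corrector direction $\Delta\tilde z^{cc}=\Delta\tilde z-\Delta\tilde z^a$ satisfies

$$\Delta\tilde y^{cc}=-M_Q^{-1}A\tilde\xi,\qquad \Delta\tilde x^{cc}=\tilde\xi-W\Delta\tilde s^{cc}=(I-\Pi_Q)\tilde\xi . \tag{2.2}$$

When $Q$ contains all indices we drop the tildes and obtain the standard directions.

The $y$-components and the components in $Q$ are exactly those of [11]. System (2.1) also assigns values outside $Q$, so our bounds on full vectors imply bounds on the subvectors in (1.1) and (1.2).

## 2.2 The Column Generation Scheme

### 2.2.1 Selection of $Q$

The *ratio rule* takes the $k$ indices with the largest $d_j$. In [11], $k$ may vary and is always at least $3m$.

To treat matrices that are not in general position, scan the columns in order of decreasing ratio and keep each one that is independent of those already kept. We call the result $J$ a *leading basis*. It has two properties:

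- **(L1)** For every $t$, $J$ contains a maximal independent subset of $\{j:d_j>t\}$.
- **(L2)** Each $a_j$ is a linear combination of columns in $J$ whose ratios are at least $d_j$.

If every $m$ columns are independent, the $m$ largest ratios form a leading basis.

### 2.2.2 Update Strategy

The iterates of *redPDAS* and *redMPC* satisfy $r_d=\rho e$ for a scalar $\rho\ge0$. The former moves along $\Delta\tilde z^a$ and the latter along $\Delta\tilde z$. The step lengths $\alpha^p,\alpha^d$ are a fraction $\tau\in(0,1)$ of the largest steps in $[0,1]$ that preserve nonnegativity on $Q$. The vector $x_Q$ moves by the step $\alpha^p$, and $(y,s)$ by the step $\alpha^d$. Thus $\rho^+=(1-\alpha^d)\rho$.

If the smallest entry of $s^+$ lies outside $Q$, the trial point is rejected and that index joins $Q$. Otherwise the point is accepted, and the omitted primal variables are reset to a value written $\min(s^+,x^+)$ in [11]. We read this as the smallest entry of the two trial vectors, and use only that

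$$0<x_j^+\le\min_{l\in Q}s_l^+\qquad(j\notin Q). \tag{2.3}$$

## 2.3 Scaled Projections

Let $\chi=\max\|A_J^{-1}A\|$, where $J$ ranges over all bases. The first lemma is due to Dikin [4], Stewart [13] and Todd [16].

**Lemma 2.1.** *For every positive point and working set, $\|\Pi_Q\|=\|I-\Pi_Q\|\le\chi$ and $\|M_Q^{-1}AW\|\le C$, where $C$ depends only on $A$.*

*Proof.* The weighted least squares operator $M_Q^{-1}AW$ is a convex combination of the maps $v\mapsto A_J^{-T}v_J$ over bases $J\subseteq Q$ [1, 4]. This bounds it and also bounds $\Pi_Q^T$. A projection other than $0$ or $I$ has the same norm as its complement. ∎

The second lemma goes back to Tseng and Luo [17].

**Lemma 2.2.** *There is a constant $C$, depending only on $A$ and $b$, such that $h=M_Q^{-1}b$ always satisfies $\|h\|\le C\,b^Th$.*

*Proof.* Let $\mathcal K$ be the closed cone of vectors $g$ such that, for each $j\in Q$, the number $a_j^Tg$ is zero or has the sign of $a_j^Th$. For nonzero $g\in\mathcal K$,
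$$b^Tg=\sum_{j\in Q}d_j(a_j^Th)(a_j^Tg)>0 .$$
Hence $b^Tg/\|g\|$ has a positive minimum on $\mathcal K\setminus\{0\}$. Only finitely many cones arise in this way, and $h\in\mathcal K$. ∎

The third lemma is an exact formula for the effect of omitting columns.

**Lemma 2.3.** *Let $\Delta\tilde z$ solve (2.1) with a vector $\tilde\xi$, and let $\Delta z$ solve the full system with a vector $\xi$. Put $w=(x+\Delta x)_{\bar Q}+(\xi-\tilde\xi)_Q$. Then*
$$\Delta\tilde y-\Delta y=M_Q^{-1}Aw,\qquad \Delta\tilde x-\Delta x=-(I-\Pi_Q)w .$$

*Proof.* The full direction satisfies $x+\Delta x=\xi_Q-W\Delta s+(x+\Delta x)_{\bar Q}$. Subtracting this from (2.1) gives
$$\Delta\tilde x-\Delta x=WA^T(\Delta\tilde y-\Delta y)-w .$$
The left side lies in the null space of $A$. Multiplication by $A$ gives the first formula, and substitution gives the second. ∎

## 2.4 Assumptions

Each of the following is used only where it is named.

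- **(A1)** Every $m$ columns of $A$ are linearly independent.
- **(A2)** There is a basis $B$ with $x_B^*>0$ and $s^*_{\bar B}>0$. In particular, $z^*$ is unique.
- **(A3)** Let $\rho\ge0$ and $A^Ty\le c+\rho e$, and let $\mathcal I$ index the inequalities that are tight. If $\rho=0$, the vectors $a_j$, $j\in\mathcal I$, are linearly independent. If $\rho>0$, the vectors $(a_j,1)$, $j\in\mathcal I$, are linearly independent.

Conditions (A1), (A2), and the case $\rho=0$ of (A3) are assumptions of [11]. A failure of (A3) forces $\gamma^Tc=0$ for one of finitely many nonzero vectors $\gamma$ determined by $A$. Thus (A3) holds for almost every $c$.

# Chapter 3. Reduced Primal-Dual Affine Scaling

## 3.1 The Error of the Affine-Scaling Direction

For a working set with $\bar Q\neq\emptyset$, put
$$\bar d=\max_{j\notin Q}d_j,\qquad \underline d=\max_{J\subseteq Q}\ \min_{j\in J}d_j ,$$
where $J$ ranges over bases.

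**Theorem 3.1.**

*(a) At every positive point,*
$$\|\Delta\tilde x^a-\Delta x^a\|\le\chi\,\bar d\,\|\Delta s^a_{\bar Q}\|,\qquad
\|\Delta\tilde s^a-\Delta s^a\|\le\chi^2\,(\bar d/\underline d)\,\|\Delta s^a_{\bar Q}\|.$$
*For each $A$, $\chi$ is the smallest constant for which the first inequality holds for all $b,c,z,Q$.*

*(b) Let $z^*$ be any optimal solution, $B=\{j:x_j^*>0\}$ and $\mathcal I=\{j:s_j^*=0\}$. Suppose that the working set is chosen by the ratio rule with $\max\{m,|\mathcal I|\}\le k<n$. For positive $z$ with $\delta=\|z-z^*\|$ small,*
$$\|\Delta\tilde x^a-\Delta x^a\|\le C\delta\|\Delta z^a\| .$$
*If $\operatorname{rank}A_B=m$, then also*
$$\|\Delta\tilde y^a-\Delta y^a\|+\|\Delta\tilde s^a-\Delta s^a\|\le C\delta^2\|\Delta z^a\| .$$

*(c) In the setting of (b), suppose that (A1) holds. Then (1.1) holds at all positive points near $z^*$, for some $\kappa$, if and only if $\operatorname{rank}A_B=m$.*

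*Proof.* (a) Apply Lemma 2.3 with $\xi=\tilde\xi=0$, so that $w=-(D^2\Delta s^a)_{\bar Q}$. Lemma 2.1 gives the first inequality. For a basis $J$ attaining $\underline d$ we have $M_Q\succeq\underline d\,A_JA_J^T$. Hence $\|A^TM_Q^{-1}A\|\le\chi^2/\underline d$, which gives the second.

For sharpness, let $Q$ be a basis attaining $\chi$. Then $I-\Pi_Q$ has norm $\chi$ and annihilates the vectors supported on $Q$. Its norm is therefore attained at some $w$ supported on $\bar Q$. Take $d_j=1$ on $\bar Q$, choose $v$ with $Av=b$ and $v_{\bar Q}=w$, and choose $c$ so that $r_d=D^{-2}v$. Then $\Delta y^a=0$ and $x+\Delta x^a=v$, so equality holds.

(b) Ratios outside $\mathcal I$ are $O(\delta)$. One of the $k+1$ largest ratios lies outside $\mathcal I$, so $\bar d=O(\delta)$. Ratios in $B$ are at least $1/(C\delta)$. Hence $B\subseteq Q$, and $\underline d\ge1/(C\delta)$ if $\operatorname{rank}A_B=m$. Now use (a) and the injectivity of $A^T$.

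(c) Sufficiency follows from (b). Suppose that $\operatorname{rank}A_B<m$, so that $|B|<m$. Fix a set $Q\supseteq\mathcal I$ of size $k$ and an index $\ell\notin Q$. With $e_\ell$ the unit vector, set
$$y=y^*,\qquad s=s^*+\varepsilon e_\ell+\varepsilon^2e,\qquad x_B=x_B^* .$$
Let $x_j=2\varepsilon s_j$ on $Q\setminus B$ and $x_j=\varepsilon s_j$ on $\bar Q$. For small $\varepsilon$ the ratio rule selects $Q$. Moreover $\delta=O(\varepsilon)$ and $r_d=\varepsilon e_\ell+\varepsilon^2e$.

Since $b=\varepsilon^2AWe_B=\varepsilon^2AD^2e_B$, Lemma 2.1 gives, with $M=AD^2A^T$,
$$\Delta\tilde y^a=O(\varepsilon^2),\qquad \Delta y^a=-\varepsilon\,d_\ell M^{-1}a_\ell+O(\varepsilon^2)=O(\varepsilon).$$
By (A1) there is a vector $g$ with $A_B^Tg=0$ and $a_\ell^Tg=1$. Then $a_\ell^TM^{-1}a_\ell\ge1/(g^TMg)\ge1/(C\varepsilon)$. Consequently $\|\Delta\tilde y^a-\Delta y^a\|\ge\varepsilon/C$.

On the other hand, $x+\Delta x^a=-D^2\Delta s^a$ is $O(\varepsilon^2)$ outside $B$. The columns of $A_B$ are independent and $A(x+\Delta x^a-x^*)=0$, so $x+\Delta x^a-x^*=O(\varepsilon^2)$. Thus $\Delta z^a=O(\varepsilon)$, and the right side of (1.1) is $O(\varepsilon^2)$. ∎

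## 3.2 The redPDAS⁺ Algorithm

For global convergence we keep the direction of *redPDAS* and change its step rules. The dual ratio test covers all constraints, and the primal ratio test is replaced by a positive part.

> **The redPDAS⁺ Algorithm**
>
> *Input:* $x>0$, $y$ and $\rho\ge0$ with $s=c+\rho e-A^Ty>0$; a fraction $0<\tau<1$.
>
> *Main Algorithm:* repeat the following steps.
>
> *Select the working set:* take any $Q$ that contains a leading basis.
>
> *Compute the direction:*
> $$\Delta\tilde y^a=M_Q^{-1}(b-\rho AWe),\qquad \Delta\tilde s^a=-\rho e-A^T\Delta\tilde y^a,\qquad q=-D^2\Delta\tilde s^a .$$
>
> *Compute the dual step:*
> $$\alpha=\tau\big/\max\{1,\ \max_j q_j/x_j\}.$$
>
> *Update the solution and the residual:*
> $$y^+=y+\alpha\Delta\tilde y^a,\quad s^+=s+\alpha\Delta\tilde s^a,\quad \rho^+=(1-\alpha)\rho,\quad x^+=(1-\tau)x+\tau\max\{q,0\}.$$

Any $y$ is an admissible start if $\rho$ is large enough. Since $q_j/x_j=-\Delta\tilde s_j^a/s_j$, we have

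$$s^+\ge(1-\tau)s,\qquad x^+\ge(1-\tau)x,\qquad A_Qq_Q=b. \tag{3.1}$$

Under (A1), the ratio rule with any fixed $k\ge m$ is admissible. An iteration then costs $O(m^2k+mn)$ operations and one sort.

## 3.3 Convergence Analysis of redPDAS⁺

We assume (A3) in this section. Constants may depend on the data, on $\tau$ and on the starting point, but not on the iteration number $i$.

The main difficulty is to exclude a run of vanishing steps without a lower bound on $x$. A constraint that limits the step to $\alpha$ has its primal variable multiplied by at least $\tau^2/\alpha$. We show that $x$ grows at most exponentially, so very short steps are rare. This comparison of growth rates is in the spirit of Clarkson's reweighting argument [3].

Write $\Delta\tilde y^a=h-\rho g$, where $h=M_Q^{-1}b$ and $g=M_Q^{-1}AWe$. By Lemma 2.1, $g$ is bounded.

**Lemma 3.1.** *The sequence $(y^i,s^i,\rho_i)$ converges to a limit $(\bar y,\bar s,\bar\rho)$.*

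*Proof.* Lemma 2.2 gives $\|\Delta\tilde y^a\|\le C_1b^T\Delta\tilde y^a+C_2\rho$ with fixed $C_1,C_2>0$. Since $\alpha_i\rho_i=\rho_i-\rho_{i+1}$,
$$\sum_{i<K}\|y^{i+1}-y^i\|\le C_1b^T(y^K-y^0)+C_2\rho_0 .$$
The right side is bounded above, because $b^Ty^K=(x^*)^TA^Ty^K\le(x^*)^T(c+\rho_0e)$. So $y^i$ converges. The sequence $\rho_i$ is nonincreasing, and $s^i$ is determined by $y^i$ and $\rho_i$. ∎

The next two lemmas control the primal variables. Let $J\subseteq Q$ be a leading basis and $d'=\max_{j\notin J}d_j$.

**Lemma 3.2.** *For every $j$, $|q_j|\le C\,(1+\rho\min\{d_j,d'\})$.*

*Proof.* We have $q=D^2A^Th+\rho D^2\pi$, where $\pi=e-A^Tg$ is bounded. On $Q$ the first term equals $\Pi_Qx^*$, which is bounded. By (L2), $d_j|a_j^Th|\le C\max_{l\in J}d_l|a_l^Th|$ for every $j$, so it is bounded outside $Q$ as well.

For the second term, $|d_j\pi_j|\le Cd_j$ for every $j$. Also $AW\pi=0$. Solving this equation for the components in $J$ shows that they are $O(d')$. ∎

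**Lemma 3.3.** *There is a constant $C$ with $\|x^i\|\le C^{i+1}$ for all $i$.*

*Proof.* Let $\mathcal I=\{j:\bar s_j=0\}$. For $j\notin\mathcal I$ the slack is bounded away from zero, so Lemma 3.2 gives $x_j^+\le C(1+x_j)$. Hence there is $\Gamma>1$ such that, at iteration $i$,
$$d_j\le E_i:=\Gamma^{i+1}\qquad(j\notin\mathcal I).$$
Put $H=\{j:d_j>E_i\}\subseteq\mathcal I$. By Lemma 3.2, $q_j=O(E_i)$ outside $H$. If the columns of $A_H$ are independent, then $d'\le E_i$ by (L1), and $q=O(E_i)$. This proves the lemma when the columns of $A_{\mathcal I}$ are independent.

Otherwise (A3) shows that $\bar\rho>0$ and that the null space of $A_{\mathcal I}$ is spanned by one vector $\gamma$ with $e^T\gamma>0$. From
$$0=\gamma^T\bar s_{\mathcal I}=\gamma^Ts^*_{\mathcal I}+\bar\rho\,e^T\gamma$$
we obtain an index $\ell$ with $\gamma_\ell<0$. We claim that $q_\ell\le CE_i$ at every iteration.

Only the case $H\supseteq\operatorname{supp}\gamma$ needs proof. By (L1) and (L2), $J$ then omits exactly one index $t$ of $H$. This index lies in $\operatorname{supp}\gamma$ and has the smallest ratio there. Moreover,
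$$\sum_j\gamma_jq_j/d_j=-\gamma^T\Delta\tilde s^a_{\mathcal I}=\rho\,e^T\gamma\ge0. \tag{3.2}$$

*Case 1: $t\in Q$.* The equation $A_Qq_Q=b$ gives $q_H=\lambda\gamma+O(E_i)$ for a scalar $\lambda$. By (3.2),
$$\lambda\sum_j\gamma_j^2/d_j\ge-CE_i\sum_j\gamma_j^2/d_j .$$
So $\lambda\ge-CE_i$, and the claim follows because $\gamma_\ell<0$.

*Case 2: $t\notin Q$.* The columns indexed by $H\setminus\{t\}$ are independent, so $A_Qq_Q=b$ gives $q_j=O(E_i)$ on that set. This proves the claim unless $\ell=t$. If $\ell=t$, then (3.2) gives
$$|\gamma_\ell|\,q_\ell\le\sum_{j\ne\ell}|\gamma_j|\,|q_j|\,d_\ell/d_j\le CE_i .$$

The claim shows that $x_\ell^i$ grows at most exponentially. By (3.1), so does $d_\ell$. All ratios exceeding $\max\{E_i,d_\ell\}$ belong to the independent set $\mathcal I\setminus\{\ell\}$. Thus $d'\le\max\{E_i,d_\ell\}$ by (L1), and Lemma 3.2 completes the proof. ∎

**Lemma 3.4.** *There is a constant $C_0$ with $\sum_{i<K}\log(1/\alpha_i)\le C_0K$ for all $K\ge1$.*

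*Proof.* If $\alpha<\tau$, some $j$ has $q_j=\tau x_j/\alpha$, and then $x_j^+\ge\tau^2x_j/\alpha$. Together with (3.1) this gives
$$\prod_jx_j^+\ \ge\ \frac{(1-\tau)^n\tau^2}{\alpha}\prod_jx_j .$$
The same inequality follows from (3.1) alone if $\alpha=\tau$. Multiply these inequalities over $i<K$ and apply Lemma 3.3. ∎

**Theorem 3.2.** *Suppose that (A3) holds. For every $\tau\in(0,1)$, every admissible start and every admissible choice of working sets, the iterates $(x^i,y^i,s^i)$ of redPDAS⁺ converge to an optimal solution. The residual $\rho_i$ tends to zero at least geometrically.*

*Proof.* By Lemma 3.4, for $0<a<1$,
$$\#\{i<K:\alpha_i<a\}\le\frac{C_0K}{\log(1/a)}. \tag{3.3}$$
Call an iteration *long* if $\alpha_i\ge\underline\alpha:=\exp(-2C_0)$. At least half of the first $K$ iterations are long. Hence $\rho_K\le(1-\underline\alpha)^{K/2}\rho_0$, and $\bar y$ is dual feasible. By (A3), the columns indexed by $\mathcal I=\{j:\bar s_j=0\}$ are independent.

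*The limit has multipliers.* By (L1), $d'\le\max_{j\notin\mathcal I}d_j\le C\|x\|_\infty$. Lemma 3.2 now gives
$$\|x^+\|_\infty\le(1-\tau+C\rho)\|x\|_\infty+C .$$
So $x^i$ and $d'$ are bounded. Every $j\notin\mathcal I\cap Q$ therefore has a bounded ratio, and $|q_j|\le C\|\Delta\tilde s^a\|$ for such $j$. From $A_Qq_Q=b$ we obtain
$$\|A_{\mathcal I}q_{\mathcal I}-b\|\le C\|\Delta\tilde s^a\| .$$
By Lemma 3.1, $\alpha_i\|\Delta\tilde s^a\|\to0$, so $\Delta\tilde s^a\to0$ along the long iterations. It follows that $b=A\bar x$ for a unique $\bar x$ supported on $\mathcal I$. At every iteration,
$$\|q-\bar x\|\le C\|\Delta\tilde s^a\|. \tag{3.4}$$

*The multipliers are nonnegative.* Suppose that $\bar x_j<0$, and call an iteration *exceptional* if $q_j>\bar x_j/2$. By (3.4), $\|\Delta\tilde s^a\|$ is bounded away from zero at exceptional iterations. Either there are finitely many of them, or $\alpha_i\to0$ along them. By (3.3), only $o(K)$ of the first $K$ iterations are exceptional.

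An exceptional iteration multiplies $s_j$ by at least $1-\tau$. Any other iteration multiplies it by $1-\alpha q_j/x_j\ge1+\alpha/C$. Therefore
$$\log s_j^K\ge\log s_j^0+\tfrac K2\log(1+\underline\alpha/C)-o(K)\longrightarrow\infty ,$$
contrary to Lemma 3.1. Thus $\bar x\ge0$, and $(\bar x,\bar y,\bar s)$ is optimal.

*The primal iterates converge.* Let $B$ be the support of $\bar x$ and $\eta=\frac\tau2\min_{j\in B}\bar x_j$. By (3.4), we have $x_B\ge\eta e_B$ after any sufficiently late long iteration.

Suppose that $x_B\ge\eta e_B$ at a sufficiently late iteration. The ratios in $B$ then exceed $d'$, so $B\subseteq Q$. Writing $b=AW(D^{-2}\bar x)$ and using Lemma 2.1, we get
$$\|\Delta\tilde s^a\|\le C(\|s_B\|+\rho).$$
The right side tends to zero, so (3.4) yields $q_B\ge\bar x_B/2$ and $x_B^+\ge\eta e_B$. By induction the displayed bound holds at all late iterations. Hence $q\to\bar x$, and the update formula gives $x^i\to\bar x$. ∎

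## 3.4 Summary

The affine-scaling error is governed by the largest omitted ratio. Under (A3), a single leading basis per iteration is enough for global convergence from an infeasible point. We turn next to the corrector.

# Chapter 4. The Reduced Mehrotra Predictor-Corrector Method

## 4.1 Overview

By Lemma 2.3, an omitted column causes an error through the value $x_j+\Delta x_j$ that the full step would assign to it. The predictor leaves a second-order value there, and Mehrotra's corrector removes its leading term. Adding separate bounds for the two directions loses this cancellation, so we estimate their sum directly.

In this chapter $z^*$ is strictly complementary, $B$ is the support of $x^*$, and $Q\supseteq B$ is a working set. The point $z$ is positive and $\delta=\|z-z^*\|$ is small. The ratio rule gives $Q\supseteq B$ whenever $k\ge|B|$. Put
$$\tilde u_j=\Delta\tilde x^a_j/x_j,\qquad \tilde v_j=\Delta\tilde s_j^a/s_j .$$
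Then $\tilde u_j+\tilde v_j=-1$ on $Q$. Substitution in (2.2) gives, for $j\in Q$,
$$x_j+\Delta\tilde x_j=x_j\tilde v_j^2+\frac{\sigma_Q\mu}{s_j}-d_j\Delta\tilde s_j^{cc},\qquad
s_j+\Delta\tilde s_j=s_j\tilde u_j^2+\frac{\sigma_Q\mu}{x_j}-\frac{\Delta\tilde x_j^{cc}}{d_j}. \tag{4.1}$$

## 4.2 The Error of the Predictor-Corrector Direction

The following two lemmas apply also to the full directions, by letting $Q$ contain every index.

**Lemma 4.1.** *We have $\Delta\tilde z^a=O(\delta)$, $\tilde u_B=O(\delta)$, $\tilde v_{\bar B}=O(\delta)$ and $\sigma_Q=O(\delta^3)$. The constants are uniform over optimal solutions near $z^*$.*

*Proof.* Since $B\subseteq Q$, we have $\Delta\tilde y^a=M_Q^{-1}AW(D^{-2}x^*-r_d)$. This is $O(\delta)$ by Lemma 2.1, and so is $\Delta\tilde s^a$.

Next, $r_d=A^T(y-y^*)+s-s^*$ and $(I-\Pi_Q)WA^T=0$. Therefore
$$x+\Delta\tilde x^a-x^*=(I-\Pi_Q)\big(W(s-s^*)-x^*\big).$$
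The vector being projected equals $x-x^*$ on $B$ and is $O(\delta^2)$ elsewhere. Hence $\Delta\tilde x^a=O(\delta)$. The bounds on $\tilde u_B$ and $\tilde v_{\bar B}$ follow.

For each $j\in Q$, one of $\tilde u_j,\tilde v_j$ is thus $O(\delta)$ and the other is $-1+O(\delta)$. Both affine steps are $1-O(\delta)$. Each product in the definition of $\sigma_Q$ is then $O(\delta)x_js_j$. ∎

When $|B|>m$, we control the centering term by the condition
$$s_j\ge\theta\mu\quad(j\in B),\qquad\text{for a fixed }\theta>0. \tag{4.2}$$

**Lemma 4.2.** *Suppose that $\operatorname{rank}A_B=m$. Then $\|M_Q^{-1}\|=O(\delta)$ and $\Delta\tilde s^{cc}=O(\delta^2)$. The centering terms $\sigma_Q\mu/s_j$ in $\tilde\xi$ contribute $O(\delta^4)$ to $\Delta\tilde y^{cc}$. If $|B|=m$ or (4.2) holds, they contribute $O(\delta^3)$ to $\Delta\tilde x^{cc}$.*

*Proof.* The ratios in $B$ are at least $1/(C\delta)$, which bounds $M_Q^{-1}$. By Lemma 4.1, $\sigma_Q\mu=O(\delta^4)$.

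Outside $B$ the centering terms are $O(\delta^4)$. On $B$ they equal $d_j\sigma_Q\mu/x_j$. By (2.2) and Lemma 2.1, their contribution to $\Delta\tilde y^{cc}$ is $O(\delta^4)$. The remaining part of $\tilde\xi_j$ is $-x_j\tilde u_j\tilde v_j=O(\delta)$, and it contributes $O(\delta^2)$.

Under (4.2), all centering terms are $O(\delta^3)$, and Lemma 2.1 bounds their contribution to $\Delta\tilde x^{cc}$. If $|B|=m$, that contribution is $O(\delta^4)$ outside $B$ by (2.2). It lies in the null space of $A$, so it is $O(\delta^4)$ on $B$ too. ∎

**Theorem 4.1.** *Let $z^*$ be strictly complementary with $\operatorname{rank}A_B=m$, and let $Q\supseteq B$. Consider positive points $z$ near $z^*$, subject to (4.2) only if $|B|>m$. Then*
$$\|\Delta\tilde z^{cc}-\Delta z^{cc}\|\le C\|z-z^*\|^2,\qquad
\|\Delta\tilde z-\Delta z\|\le C\|z-z^*\|^3 .$$
*Neither exponent can be increased, even under (A1) and (A2).*

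*Proof.* Let $f^x=\Delta\tilde x^a-\Delta x^a$ and $f^y=\Delta\tilde y^a-\Delta y^a$. Outside $Q$ we have $x_j+\Delta x_j^a=-x_jv_j=O(\delta^2)$. Lemmas 2.1, 2.3 and 4.2 give
$$f^x=O(\delta^2),\qquad f^y=O(\delta^3),\qquad f^x_Q=WA^Tf^y. \tag{4.3}$$

By linearity and Lemma 4.2, we may drop the centering terms from both directions. This changes the primal components by $O(\delta^3)$ and the dual components by $O(\delta^4)$. Then $\xi_j=x_j(v_j+v_j^2)$, and likewise for $\tilde\xi_j$ on $Q$. Since $f_j^x=-x_j(\tilde v_j-v_j)$ on $Q$,
$$\tilde\xi_j-\xi_j=-f^x_j(1+v_j+\tilde v_j)=f_j^x(1+u_j+\tilde u_j)\qquad(j\in Q).$$
On $B$ the last factor is $1+O(\delta)$. On $Q\setminus B$ it is bounded, and $f_j^x=d_ja_j^Tf^y=O(\delta^4)$. Hence
$$(\tilde\xi-\xi)_Q=WA^Tf^y+O(\delta^3).$$

For $j\notin Q$, formula (4.1) for the full direction gives
$$x_j+\Delta x_j=x_jv_j^2-d_j\Delta s_j^{cc}=O(\delta^3).$$
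The vector in Lemma 2.3 is therefore $w=-WA^Tf^y+O(\delta^3)$. Its leading term is annihilated by $I-\Pi_Q$. We conclude, also with the centering terms restored, that
$$\Delta\tilde x-\Delta x=O(\delta^3),\qquad \Delta\tilde y-\Delta y=-f^y+O(\delta^4). \tag{4.4}$$
This proves the second bound. The first follows by subtracting the predictor errors (4.3).

For sharpness take $m=1$, $A=e^T$, $b=1$ and $c=(0,1,\dots,1)^T$. The solution is $x^*=(1,0,\dots,0)^T$, $y^*=0$, $s^*=c$. Let $Q=\{1,\dots,k\}$ with $k<n$, and
$$x=(1,\varepsilon,\dots,\varepsilon)^T,\qquad y=-\varepsilon,\qquad s=c+\varepsilon e .$$
Then $\delta=\Theta(\varepsilon)$, $r_d=0$, and $M_Q=1/\varepsilon+(k-1)\varepsilon/(1+\varepsilon)$. It follows that
$$f^y=(n-k)\varepsilon^3+O(\varepsilon^4),\qquad f_1^x=(n-k)\varepsilon^2+O(\varepsilon^3).$$
By (4.4), the total error in $y$ has exact order $\varepsilon^3$, and the corrector error in $x_1$ has exact order $\varepsilon^2$. ∎

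## 4.3 Convergence Analysis of redPDAS and redMPC

For positive points with $r_d=\rho e$ and $\rho\ge0$, define
$$\phi=\|Ax-b\|+\rho+x^Ts,\qquad
\psi=\max\{\|x_{\bar B}\|_\infty,\ \|s_B\|_\infty,\ \rho,\ \|A_Bx_B-b\|_\infty\}.$$
The quantity $\phi$ is computable, and $\phi\le C\psi$ near $z^*$.

We use Hoffman's bound [6]: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation. The optimal set consists of the feasible points with $x_{\bar B}=0$ and $s_B=0$. Hence $\psi$ and the distance to the optimal set agree up to constant factors.

**Theorem 4.2.** *Let $z^*$ be strictly complementary and $\tau_0\in(0,1)$. Run redPDAS and put $p=2$, or assume (A2), run redMPC and put $p=3$. Use step fractions $\tau_i\in[\tau_0,1)$ and a selection rule whose working sets contain $B$ at points near $z^*$. (Under (A1), the rule of [11] qualifies if $|B|\le3m$.)*

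*If the positive starting point has $r_d=\rho e$ with $\rho\ge0$ and is close enough to $z^*$, then every trial point is accepted, the iterates converge to an optimal solution, and*
$$\psi_{i+1}\le(1-\tau_i)\psi_i+C\psi_i^{\,p}. \tag{4.5}$$
*With $\tau_i=\max\{\tau_0,1-\phi_i^2\}$, the iterates converge with Q-order at least $p$.*

*Proof.* Apply Lemmas 4.1 and 4.2 at the optimal solution nearest to the current point. Let $(\hat x,\hat s)$ be the result of a unit step along the algorithm's direction. We claim that the direction is $O(\psi)$ and that
$$-C\psi^{p-1}x_j\le\hat x_j\le C\psi^p\quad(j\notin B),\qquad
-C\psi^{p-1}s_j\le\hat s_j\le C\psi^p\quad(j\in B). \tag{4.6}$$

Outside $Q$, $\hat x_j=0$. For *redPDAS*, the claim follows from Lemma 4.1, because $\hat x_j=-x_j\tilde v_j$ and $\hat s_j=-s_j\tilde u_j$ on $Q$.

For *redMPC*, the first part of (4.6) follows from (4.1), Lemma 4.2 and $0\le\sigma_Q\mu=O(\psi^4)$. Subtracting the predictor shows that $\Delta\tilde x^{cc}=O(\psi^2)$ outside $B$. Since $A\Delta\tilde x^{cc}=0$ and $A_B$ is nonsingular, the same bound holds on $B$. The second formula in (4.1) now gives the rest of the claim.

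By (4.6), both step lengths equal $\tau_i(1-O(\psi^{p-1}))$. The smallest trial slack has its index in $B$, so the point is accepted. The new values of $x_{Q\setminus B}$, $s_B$ and $\rho$ are bounded by the right side of (4.5). By (2.3), so are the reset variables. Finally, $A\hat x=b$ gives
$$A_Bx_B^+-b=(1-\alpha^p)(A_Bx_B-b)-\alpha^pA_{\bar B}\hat x_{\bar B},$$
where $\alpha^p$ is the primal step length. This proves (4.5).

For small $\psi_i$ we thus have $\psi_{i+1}\le(1-\tau_0/2)\psi_i$ and $\|z^{i+1}-z^i\|\le C\psi_i$. By induction, the iterates stay near $z^*$ and converge to an optimal solution $z^\infty$. The quantities $\|z^i-z^\infty\|$ and $\psi_i$ agree up to constant factors. The stated choice of $\tau_i$ has $1-\tau_i\le C\psi_i^2$, which gives the last assertion. ∎

We now join the global and local results.

> **The Combined Algorithm**
>
> *Input:* as for redPDAS⁺.
>
> *Initialize:* $\bar\phi=\infty$.
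>
> *Main Algorithm:* repeat the following steps.
>
> 1. Select a working set that contains a leading basis.
> 2. If $\phi\le\bar\phi/2$, set $\bar\phi=\phi$ and try a *redMPC* step with fraction $\max\{\tau,1-\phi^2\}$.
> 3. If no step was tried, or the trial point was rejected, take a redPDAS⁺ step from the current point.

The working set is never enlarged, so it may have exactly $m$ elements throughout.

**Theorem 4.3.** *Under (A2) and (A3), the combined algorithm converges Q-cubically to $z^*$ from every admissible start. All but finitely many of its steps are redMPC steps.*

*Proof.* Both kinds of step preserve positivity and the form $r_d=\rho e$. If $\bar\phi$ were updated only finitely often, all late steps would be redPDAS⁺ steps. Theorem 3.2 would give $\phi\to0$ and force another update. Hence *redMPC* steps are tried at points with arbitrarily small $\phi$.

At any iterate,
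$$c^Tx-b^Ty=x^Ts-\rho\,e^Tx+y^T(Ax-b)\le\phi\,(1+\|y\|).$$
Apply Hoffman's bound to the feasibility conditions together with $c^Tx\le b^Ty$. Since $z^*$ is unique, it gives $\delta\le C\phi(1+\|y^*\|+\delta)$. Thus $\delta\le C\phi$ when $\phi$ is small.

Some trial therefore starts in the neighborhood of Theorem 4.2, where the leading basis is $B$. It is accepted, and $\phi^+\le C\psi^3\le C\phi^3\le\phi/2$. Every later iteration is then an accepted *redMPC* step, and Theorem 4.2 gives the order. ∎

## 4.4 Summary

Under the hypotheses of Theorem 4.1, the reduced predictor and corrector each have a second-order error, while their sum has a third-order error. At a nondegenerate solution, the update strategy of [11] preserves this accuracy and yields cubic convergence once the step fraction tends to one fast enough.

# Chapter 5. Conclusions and Further Study

We have replaced the error estimates of [11] by sharp ones under weaker hypotheses, and proved local convergence of the two algorithms for which they were derived. Under (A3), the reduced affine-scaling direction also supports global convergence without dual feasibility, a penalty, or bounds on the primal variables.

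Three questions remain. Theorems 3.2 and 4.3 use modified step rules, so global convergence of the unmodified *redPDAS* and *redMPC* is still open. We do not know whether redPDAS⁺ converges to a solution when (A3) fails. Finally, our constants depend on the data, and we prove no polynomial iteration bound. The new algorithms have not been tested numerically.
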